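# Segregators Characterize the Bounded-Degree Dependency Graphs with Compact Average-Regret Equilibria in Multi-Agent MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a graphical multi-agent MDP, a self-interested agent may have to observe all of its ancestors in order to act optimally. We determine the dependency graphs on which approximation removes this requirement. We consider discounted problems on directed graphs of bounded degree, and ask that the agents' average regret be at most $\varepsilon$ in every joint state and at every time. A class of graphs allows this for every $\varepsilon$, with a bound on the number of observed agents that is independent of the population and of the local state and action spaces, if and only if it has small *segregators*: deleting an arbitrarily small fraction of the agents leaves every other agent with boundedly many ancestors. The policies we construct are periodic in time, and deterministic on acyclic graphs. For agents coupled only through rewards, we determine the worst-case regret for every graph and every observation budget, up to factors that depend on the degree and the discount. We also show that the average cannot be replaced by a maximum, even on a chain of agents with twelve states each.

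## 1. Introduction

The joint state space of a multi-agent Markov decision process grows exponentially with the number of agents. When each agent is directly affected by only a few others, a dependency graph gives a short description of the problem, much as it does in graphical games [11]. A short description is of limited use, however, if every solution is too large to write down.

Dolgov and Durfee [4] asked when the compactness of such a model carries over to its solutions. They found that the direction of influence matters. A self-interested agent can ignore everyone except its ancestors, but in general it needs all of them. Exact solutions are therefore guaranteed to be compact only when ancestor sets are small, which excludes even chains and grids. Their analysis expressly leaves approximate solutions aside.

Discounting suggests that approximation should help, since the value of an agent under fixed local policies depends only weakly on distant states [16]. But equilibrium policies are not fixed in advance. An agent anticipates its parent, who anticipates its own parent, and this dependence need not decay. Positive results have accordingly restricted the game. Zhou et al. [21] assume a potential structure and consider deviations to local policies. Neuman and Tuschmann [14] obtain local approximations of equilibria under a contraction condition.

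Other work relates locality to the geometry of undirected networks. Closest to ours, Hutchcroft, Rospuskova, and Tamuz [10] show that efficient, action-symmetric local play of a pure coordination game is possible exactly on hyperfinite networks. For Bayesian games, Hellman and Levy [8] prove that hyperfiniteness suffices for ex ante approximate equilibria, and Simon and Tomkowicz [19] give a non-amenable example without Borel approximate equilibria. Hirvonen et al. [9] study the distributed complexity of pure equilibria in graphical games. To our knowledge, no published result characterizes the graphs on which all games have compact approximate equilibria.

We give such a characterization for bounded-degree directed graphs, for average regret, and uniformly over the local state and action spaces. The deciding quantity is the size of a *segregator*, a notion from complexity theory [15]. On symmetric graphs the condition reduces to hyperfiniteness. On asymmetric graphs it is much weaker, and it holds for every layered hierarchy, even when consecutive layers are joined by expanders.

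Each direction faces an obstacle. For sufficiency, one would like to give up on the agents of a segregator and solve the rest of the problem. This fails, because influence still flows through those agents' transitions. Indeed, we prove that no small fixed set of exceptions works, even on a chain. We instead stagger the agents' planning deadlines, so that the exceptions move over time. For necessity, the obstacle is randomization, which can make all actions nearly equally good. We build a game in which nearly optimal mixed actions must preserve information along arbitrarily long paths, at an accuracy that does not depend on the path length.

## 2. Preliminaries

In this section, we recall the model of [4] and define the notions of equilibrium and graph structure that we use.

### 2.1. Graphical Multi-Agent MDPs

A *dependency graph* $G$ is a directed graph without loops on a set $\mathcal M$ of $n$ agents. Cycles are allowed. We write $\mathcal N_v^-$ for the parents of $v$. The *ancestors* of $v$ are the agents from which $v$ is reachable, including $v$ itself. Throughout, $G$ has degree at most $\Delta$, where $\Delta\ge2$, meaning that each agent has at most $\Delta$ parents and at most $\Delta$ children.

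A *graphical MMDP* on $G$ gives each agent finite sets of states $\mathcal S_v$ and actions $\mathcal A_v$, together with transition and reward functions

$$P_v(s_v'\mid s_v,s_{\mathcal N_v^-},a_v),\qquad R_v(s_v,s_{\mathcal N_v^-})\in[0,1].$$

Given the joint state and action, the agents make their transitions independently. The MMDP is *reward-coupled* if no $P_v$ depends on the parents' states. We fix a discount factor $\gamma\in(0,1)$. The payoff of $v$ from time $t$ is

$$(1-\gamma)\,\mathbb E\sum_{j\ge0}\gamma^jR_v(s(t+j)).$$

A *policy* $\pi_v$ maps the time and the current states of a set $\mathcal X_v\subseteq\mathcal M$, called its *domain*, to a distribution on $\mathcal A_v$. Agents randomize independently. The *width* of a policy profile is $\max_v|\mathcal X_v|$. A domain need not be close to its agent in $G$, and policies may be designed with full knowledge of the model. A policy with period $T$ and a domain of size $k$ is a table with at most $T\max_u|\mathcal S_u|^k$ rows.

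**Definition 1** *The* regret *$r_v(s,t)$ is the most that $v$ can add to its payoff, starting from joint state $s$ at time $t$, by switching to a policy that may use the entire joint history. A profile is an* $\varepsilon$-equilibrium *if*

$$\bar r(s,t):=\frac1n\sum_v r_v(s,t)\le\varepsilon\quad\text{for all }s\text{ and }t.$$

A $0$-equilibrium is a Markov perfect equilibrium. In an $\varepsilon$-equilibrium, at every state and time, all but $\sqrt\varepsilon\, n$ agents are within $\sqrt\varepsilon$ of a fully informed best response. This is the Markov perfect form of the weak approximate equilibria of [3].

### 2.2. Segregators

**Definition 2** *A set $Z\subseteq\mathcal M$ is a* $k$-segregator *if every agent of $G-Z$ has at most $k$ ancestors in $G-Z$. Let $\sigma_k(G)$ be the least value of $|Z|/n$ over such sets. A class $\mathcal G$ of graphs is* segregable *if $\sup_{G\in\mathcal G}\sigma_k(G)\to0$ as $k\to\infty$.*

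If every edge has a reverse edge, then ancestor sets are connected components, and segregability is hyperfiniteness [5]. By the separator theorem [1], planar graphs and graphs that exclude a fixed minor are segregable, however their edges are directed.

Asymmetry gives further examples. Suppose that the agents form layers and every edge goes from one layer to the next. Deleting every $\ell$-th layer, with the best starting layer, shows that $\sigma_{\Delta^\ell}\le1/\ell$. This class contains orientations of bipartite expanders, so it is not hyperfinite.

Acyclicity alone is not enough. For every $\alpha<1$, Schnitger [17] constructs bounded-degree acyclic graphs that retain a path of length $n^\alpha$ after any sufficiently small constant fraction of the vertices is deleted.

## 3. Properties of Approximate Equilibria

We can now state our two main results. The first identifies the classes of graphs on which solutions remain compact.

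**Theorem 1** *For a class $\mathcal G$ of dependency graphs of degree at most $\Delta$ and any $\gamma\in(0,1)$, the following are equivalent:*

1. *For every $\varepsilon>0$ there is a $K$ such that every graphical MMDP on a graph in $\mathcal G$ has an $\varepsilon$-equilibrium of width at most $K$.*
2. *$\mathcal G$ is segregable.*

*When these hold, the policies can be chosen to have period $\lceil4/(\varepsilon(1-\gamma))\rceil$, to observe only ancestors, and to be deterministic if the graph is acyclic.*

The second is quantitative and applies to each individual graph. Let $\varepsilon_k(G)$ be the infimum of those $\varepsilon$ for which every reward-coupled MMDP on $G$ has an $\varepsilon$-equilibrium of width at most $k$.

**Theorem 2** *For every $G$ of degree at most $\Delta$ and every $k\ge1$,*

$$\frac{\gamma}{6000\,\Delta^2}\,\sigma_k(G)\;\le\;\varepsilon_k(G)\;\le\;(\Delta+1)\,\sigma_k(G).$$

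*The upper bound is attained by stationary policies.*

The same $k$ appears on both sides, and it may grow with $n$. On Schnitger's acyclic graphs, for example, some problems require width $n^\alpha$ to reach a fixed small average regret.

We begin from the following form of the ancestor result of [4].

**Observation 1** *Every graphical MMDP has a stationary $0$-equilibrium in which each agent observes only its ancestors. It can be chosen deterministic if $G$ is acyclic.*

**Proof:** Process the strongly connected components in topological order. Once earlier policies are fixed, the agents of the next component face a finite discounted stochastic game on the states of their common ancestors. This game has a stationary equilibrium [6], which can be chosen deterministic if there is only one player. The remaining states influence neither its transitions nor its rewards, so observing them cannot help a deviating agent. ■

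The upper bound of Theorem 2 follows at once. Take a smallest $k$-segregator $Z$, and set the rewards of its members and their children to zero. These agents no longer need incoming edges, so the modified problem has ancestor sets of size at most $k$. Apply Observation 1 to it. The transitions are unchanged, so in the original problem only the at most $(\Delta+1)|Z|$ modified agents can have positive regret.

Section 4 handles transition dependencies and proves that (2) implies (1) in Theorem 1. Section 5 proves the lower bound of Theorem 2, which gives the converse.

## 4. Graphs with Small Segregators

Suppose that each agent plans a few steps ahead. It must predict its parents' future actions, and those depend on the parents' predictions of a still later future. The lookahead thus accumulates along a path, and can eventually reach through a buffer placed around the segregator. We stop this accumulation by giving the agents deadlines that respect the order of the graph.

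### 4.1. Staggered Deadlines

**Proposition 1** *Let $Z$ be a $k$-segregator and $T\ge1$ an integer. Let $B$ contain $Z$ and every agent reachable from $Z$ in at most $2T$ steps. Give each agent in $B$ any deterministic $T$-periodic policy that observes only itself and its parents. Then the other agents have $T$-periodic policies, each observing only its ancestors in $G-Z$, such that for all $s$ and $t$,*

$$\bar r(s,t)\le\frac{|B|}{n}+\frac1{1-\gamma}\Big(\frac1T+\frac kn\Big).\tag{1}$$

*These policies can be chosen deterministic if $G$ is acyclic.*

**Proof:** We let time range over all integers. List the strongly connected components of $G-Z$ in topological order. Each has at most $k$ members. For $v\notin Z$, let $p_v$ be the number of agents in components that strictly precede that of $v$, and define the *offset*

$$o_v=T-1-\lfloor Tp_v/n\rfloor\in\{0,\dots,T-1\}.$$

At most $n/T+k$ agents share an offset. If $w$ is an ancestor of $v$ in $G-Z$, then $o_w\ge o_v$.

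*Era* $e$ of agent $v$ has *deadline* $d=o_v+eT$ and consists of the decision times $d-T\le t<d$. For $v\notin B$, let $E_v$ be the set of its ancestors in $G-Z$ that lie outside $B$. For $d-T\le t\le d$, define

$$C_v(e,t)=\{w: G\text{ has a path of length at most }(e+1)T-t\text{ from }w\text{ to }E_v\}.$$

The length bound lies between $1$ and $2T$. These sets have three properties, of which the last two concern $t<d$.

(i) $C_v(e,t)$ contains $v$ and its parents, and consists of ancestors of $v$ in $G-Z$. Indeed, a path of length at most $2T$ that ends outside $B$ cannot meet $Z$.

(ii) If $w\in C_v(e,t+1)$, then $w$ and its parents lie in $C_v(e,t)$.

(iii) If $w\in C_v(e,t+1)\setminus B$ and $t$ lies in era $e'$ of $w$, then $C_w(e',t)\subseteq C_v(e,t)$. To see this, note that (i) gives $E_w\subseteq E_v$ and $o_w\ge o_v$. Hence $t<o_v+eT\le o_w+eT$, and so $e'\le e$.

We now construct policies in which the action of $v\notin B$, at a time $t$ of its era $e$, depends only on the states of $C_v(e,t)$. We treat the components in order, using backward induction as in [12].

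Let $I$ be the members of the next component that lie outside $B$, and assume that $I$ is nonempty. They share the deadline $d$ of era $0$ and the sets $C(t)=C_v(0,t)$. For $v\in I$, put $U_v(s,d)=R_v(s)$. By (i), this depends only on the states of $C(d)$.

Suppose that $d-T\le t<d$ and that each $U_v(\cdot,t+1)$ depends only on the states of $C(t+1)$. For each $s$, consider the one-shot game among the agents of $I$ with payoffs

$$R_v(s)+\gamma\,\mathbb E\big[U_v(s',t+1)\mid s,a_I\big].\tag{2}$$

Every agent of $C(t+1)$ lies in $I$, in $B$, or in an earlier component. In the last two cases its policy is already defined. By (ii) and (iii), the game (2) is therefore well defined and depends on $s$ only through the states of $C(t)$. For each value of those states, choose a Nash equilibrium, pure if $|I|=1$. Let the agents play it at time $t$, and let $U_v(s,t)$ be their payoffs in it. After reaching $t=d-T$, extend the policies periodically.

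Fix the completed profile. For $v\notin B$, the functions $U_v$ satisfy the Bellman optimality equations, on the full joint state space, for maximizing discounted reward through the deadline. Consequently, no deviation at time $t$ increases the expected reward collected up to and including the next deadline $d>t$. The later rewards have total weight $\gamma^{d-t+1}$, so

$$r_v(s,t)\le\gamma^{d-t+1}.$$

For fixed $t$, different offsets give different values of $d-t$. The regrets outside $B$ thus sum to at most $(n/T+k)/(1-\gamma)$. Each regret inside $B$ is at most $1$, which gives (1). ■

**Proof of Theorem 1, (2) ⟹ (1):** We may assume $\varepsilon\le1$. Put $T=\lceil4/(\varepsilon(1-\gamma))\rceil$, and choose $k$ so that $\sigma_k(G)\le\varepsilon/(4\Delta^{2T+1})$ throughout $\mathcal G$. If $n<kT$, use Observation 1. Otherwise, apply Proposition 1 with a smallest $Z$, the smallest allowed $B$, and constant actions in $B$. Since $|B|\le\Delta^{2T+1}|Z|$, the right side of (1) is at most $3\varepsilon/4$. In both cases the width is at most $kT$. ■

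Each agent is careless only shortly before its deadlines, and at any moment few agents are in that position. Nothing is assumed about the strength of the interactions or the alignment of the rewards.

### 4.2. Stationary Policies and Algorithms

The policies above use the time modulo $T$. A few agents can often store this number for everyone. Say that $v$ *controls a bit* if there is a map $\mathcal S_v\to\{0,1\}$ whose next value $v$ can set at will, whatever the states of $v$ and its parents. This holds, for example, if $v$ has at least two actions and its state records the last one.

**Observation 2** *For a segregable class, the bounded-width $\varepsilon$-equilibria of Theorem 1 can be made stationary in every MMDP in which at least $L=\lceil\log_2T\rceil$ agents control a bit. These $L$ agents are added to every domain. The policies remain deterministic on acyclic graphs.*

**Proof:** If $n<(k+L)T$, use Observation 1. Otherwise, fix a map from $\{0,1\}^L$ onto the residues modulo $T$. Add the $L$ agents to $B$, and at time $t$ let them write a code for $t+1$. This raises the bound (1) by at most $L/n\le\varepsilon/4$. Now replace the time in every policy by the residue read from their bits. That residue advances by one at each step, whatever any other agent does. Hence the regret bounds for agents outside $B$ still hold, and the width is at most $k+L+\Delta+1$. ■

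The construction is also an algorithm. Fix $\Delta$, $k$, $T$, and a bound on the local state and action spaces. Given $Z$, it requires a topological sort and the solution of $O(n)$ one-shot games of bounded size. On acyclic graphs these are maximizations. In general, solving each game to a fixed accuracy $\xi$ by grid search adds at most $T\xi$ to each regret. The number of arithmetic operations is therefore linear in $n$.

On subgraphs of a grid of fixed dimension $D$, the width is polynomial in $1/\varepsilon$ and $1/(1-\gamma)$. Deleting coordinate hyperplanes at spacing $\ell$, with the best shift, gives $k\le\ell^D$ and $|B|/n\le D(4T+1)/\ell$.

## 5. Graphs without Small Segregators

The lower bounds of [4] rest on a transitivity property: an agent that must observe another must also observe that agent's domain. In this section, we construct problems in which a similar property survives constant regret and arbitrary randomization.

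**Proposition 2** *For every $G$ of degree at most $\Delta$ and all integers $k,Q\ge1$, there are a reward-coupled MMDP on $G$ and a product distribution on its joint states such that every profile of width at most $k$ satisfies*

$$\mathbb E_s\,\bar r(s,0)\ge\frac{\gamma}{1728\,\Delta(\Delta+1)}\Big(\sigma_k(G)-\frac{\Delta^{k+1}}Q\Big).$$

If $\sigma_k(G)>0$, taking $Q\ge2\Delta^{k+1}/\sigma_k(G)$ gives the lower bound of Theorem 2. Under condition (1) of Theorem 1, it follows that $\sigma_K(G)\le6000\Delta^2\varepsilon/\gamma$ for all $G\in\mathcal G$, which is condition (2). Thus Proposition 2 completes the proofs of both theorems. Because the distribution is fixed before the profile, the bound also holds if the profile is drawn using shared randomness.

A natural first attempt is to give each agent a random label and pay it for reporting all labels within $k$ steps upstream, checked against its parents' reports. If payment requires an exact match, then uniformly random reports have negligible regret. If payment is made entry by entry, then each entry is negligible. We need an encoding in which every entry matters and nearly optimal reports are concentrated.

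### 5.1. Prediction Games

We obtain concentration from quadratic losses, as in the imitation games of [2]. A *prediction game* gives each agent $v$:

- a label $x_v$ from a finite set;
- a compact convex subset $Y_v$ of the unit ball of a real Hilbert space;
- a finite action set $\mathcal A_v\subseteq Y_v$ that comes within distance $\eta$ of every point of $Y_v$;
- a target $f_v(x_v,a_{\mathcal N_v^-})\in Y_v$.

We turn this into a reward-coupled MMDP. Action $a_v$ takes agent $v$ from state $(x_v,\bot)$ to the absorbing state $(x_v,a_v)$. Its reward is $1-\|a_v-f_v\|^2/4$ when it and its parents are in absorbing states, and $0$ otherwise.

Fix a profile and an initial state $(x_v,\bot)_{v\in\mathcal M}$ at time $0$. Write $y_v=\mathbb Ea_v$ and $\bar f_v=\mathbb Ef_v$, both of which lie in $Y_v$.

**Observation 3** *In a prediction game,*

$$\|y_v-\bar f_v\|^2+\mathbb E\|a_v-y_v\|^2\le\eta^2+4r_v/\gamma.$$

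**Proof:** The left side equals $\mathbb E\|a_v-\bar f_v\|^2$. By independence,

$$\mathbb E\|a_v-f_v\|^2=\mathbb E\|a_v-\bar f_v\|^2+\mathbb E\|f_v-\bar f_v\|^2.$$

Agent $v$ cannot affect the last term, and it can make the preceding one at most $\eta^2$. Its payoff is $\gamma(1-\mathbb E\|a_v-f_v\|^2/4)$. ■

### 5.2. Nested Messages

We use two classical facts about real Hilbert spaces.

First, by Schoenberg's theorem [18], every Hilbert space has a map $\Phi$ into the unit sphere of another Hilbert space with $\langle\Phi(z),\Phi(z')\rangle=e^{-\|z-z'\|^2/2}$. Thus

$$\|\Phi(z)-\Phi(z')\|=\kappa(\|z-z'\|),\qquad\kappa(d)=\sqrt{2-2e^{-d^2/2}}.\tag{3}$$

The function $\kappa$ is increasing, $\kappa(d)\le d$, and $\kappa(1)>5/6$.

Second, by the Kirszbraun–Valentine theorem [13, 20], a $1$-Lipschitz map from a subset of one Hilbert space into another extends to a $1$-Lipschitz map on the whole space.

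Let the labels range over $[Q]=\{1,\dots,Q\}$. We define message spaces $Y_v^j$ for all agents by induction on $j$, starting with $Y_v^0=\{0\}$. For $x\in[Q]$ and $y\in\prod_{u\in\mathcal N_v^-}Y_u^j$, put

$$F_v^j(x,y)=\Phi(x,2y),$$

where $(x,2y)$ lies in the Hilbert direct sum of $\mathbb R$ and the parents' spaces. Let $Y_v^{j+1}$ be the closed convex hull of the image of $F_v^j$. It lies in the unit ball, and it is compact because it is the closed convex hull of a compact set.

A message of level $j+1$ thus encodes a label and the parents' messages of level $j$. For all agents to act at the same level, which a cyclic graph requires, we must be able to discard the deepest layer of a message. The next statement does this without amplifying errors, even for points that are not valid encodings.

**Proposition 3** *There are $1$-Lipschitz maps $\tau_v^j:Y_v^{j+1}\to Y_v^j$, for $j\ge0$, such that for $j\ge1$,*

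$$\tau_v^j\big(F_v^j(x,y)\big)=F_v^{j-1}\big(x,(\tau_u^{j-1}y_u)_{u\in\mathcal N_v^-}\big).\tag{4}$$

**Proof:** Let $\tau_v^0=0$, and suppose that the maps $\tau_u^{j-1}$ are defined. The map $(x,2y)\mapsto(x,(2\tau_u^{j-1}y_u)_u)$ does not increase distances. By (3) and the monotonicity of $\kappa$, equation (4) then gives a well-defined $1$-Lipschitz map on the image of $F_v^j$, with values in $Y_v^j$. Extend it to the ambient space, and compose the extension with the nearest-point projection onto the closed convex set $Y_v^j$. This projection is $1$-Lipschitz and preserves (4). ■

### 5.3. Transitivity under Regret

**Proof of Proposition 2:** Consider the prediction game with $Y_v=Y_v^{k+1}$, with $\eta=1/(36\sqrt\Delta)$, and with targets

$$f_v(x_v,a_{\mathcal N_v^-})=F_v^k\big(x_v,(\tau_u^ka_u)_{u\in\mathcal N_v^-}\big).$$

The initial state is $(x_v,\bot)_{v\in\mathcal M}$, with independent uniform labels. Fix a profile of width at most $k$.

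At a label vector $x$, call an agent *good* if its regret is at most $3\gamma\eta^2/4=\gamma/(1728\Delta)$. Call it *sound* if it and all its parents are good. By Markov's inequality, the fraction of unsound agents is at most

$$1728\,\Delta(\Delta+1)\,\bar r/\gamma.\tag{5}$$

*Step 1: sound agents are accurate at every level.* Put $y_v^{k+1}=\mathbb Ea_v$ and $y_v^j=\tau_v^jy_v^{j+1}$ for $j=k,\dots,0$. Suppose that $v$ is sound. Observation 3 gives $\|y_v^{k+1}-\bar f_v\|\le2\eta$, and $\mathbb E\|a_u-y_u^{k+1}\|^2\le4\eta^2$ for each parent $u$. The target is $2$-Lipschitz in the vector of the parents' actions, so

$$\big\|\bar f_v-F_v^k(x_v,y^k_{\mathcal N_v^-})\big\|\le4\eta\sqrt\Delta.$$

Since $2\eta+4\eta\sqrt\Delta\le1/6$, we obtain the case $j=k$ of

$$\big\|y_v^{j+1}-F_v^j(x_v,y^j_{\mathcal N_v^-})\big\|\le\tfrac16\qquad(0\le j\le k).\tag{6}$$

Applying $\tau_v^k,\dots,\tau_v^1$ in turn and using Proposition 3 gives the other cases.

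*Step 2: differences travel along sound paths.* Let $v_0\to\dots\to v_\ell$ be a path with $\ell\le k$. Suppose that all its agents are sound at both $x$ and $\tilde x$, and that $x_{v_0}\ne\tilde x_{v_0}$. We claim that

$$\|y_{v_i}^{i+1}-\tilde y_{v_i}^{i+1}\|\ge\tfrac12\qquad(0\le i\le\ell).$$

Consider (6) for $v=v_i$ and $j=i$, at $x$ and at $\tilde x$. The two arguments of $\Phi$ are at distance at least $1$. For $i=0$ this holds because the labels are distinct integers. For $i>0$ it holds by induction, because the message of $v_{i-1}$ is multiplied by $2$. The two values of $F_{v_i}^i$ are therefore more than $5/6$ apart, and (6) leaves a separation of at least $5/6-2/6=1/2$. This proves the claim. In particular, $v_\ell$ plays different mixed actions at $x$ and $\tilde x$.

*Step 3: extracting a segregator.* Fix $v$, an agent $w\notin\mathcal X_v$, and a path of length at most $k$ from $w$ to $v$. Condition on all labels except $x_w$. The mixed action of $v$ is then fixed. By Step 2, at most one value of $x_w$ makes the entire path sound, so this event has probability at most $1/Q$.

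Call $v$ *lucky* if some such path, from some $w\notin\mathcal X_v$, is entirely sound. At most $\Delta^{k+1}$ paths of length at most $k$ end at $v$. Hence $v$ is lucky with probability at most $\Delta^{k+1}/Q$.

Let $Z(x)$ consist of the unsound and the lucky agents, and take $v\notin Z(x)$. Every ancestor within distance $k$ of $v$ in $G-Z(x)$ belongs to $\mathcal X_v$, so there are at most $k$ of them. An ancestor at distance $k$ or more would produce $k+1$ of them along a shortest path. Thus $v$ has at most $k$ ancestors in $G-Z(x)$ altogether.

It follows that $|Z(x)|\ge\sigma_k(G)\,n$ for every $x$. Taking expectations and using (5),

$$\sigma_k(G)\le\frac{1728\,\Delta(\Delta+1)}\gamma\,\mathbb E\bar r+\frac{\Delta^{k+1}}Q.\qquad■$$

In these problems, a compact profile with low regret identifies a small segregator, made up mostly of the agents that it serves poorly and their children.

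## 6. Fixed State and Action Spaces

The local spaces in Section 5 grow with $k$. We now give two lower bounds in which they are fixed and the required width is linear in $n$.

### 6.1. Chains

The first bound explains why the exceptions in Section 4 have to move. Call an agent *reliable* if its regret is at most $\gamma^2(1-\gamma)^2/16$ at every joint state and time.

**Proposition 4** *On the chain $1\to2\to\dots\to n$, there is a graphical MMDP with twelve states and two actions per agent that has the following property. In every profile with at least $3n/4$ reliable agents, at least $n/2$ agents observe all of their predecessors.*

**Proof:** The state of agent $i$ consists of two bits $b_i,c_i$ and a permanent role: *hold*, *carry*, or *guess*. Actions are bits. At each step, $b_i$ takes the old value of $c_i$. The new value of $c_i$ is $c_i$ for a holder, $c_{i-1}$ for a carrier, and $a_i$ for a guesser, where $c_0=0$. A guesser receives reward $1$ when $b_i=c_{i-1}$, and all other rewards are $0$. A guesser is thus paid for predicting its parent's bit two steps ahead.

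Fix a profile and agents $w<v$. Consider the joint states in which $w$ holds, and each $i$ with $w<i\le v$ guesses if it is reliable and carries otherwise. This set is closed under the dynamics. On it, define ideal forecasts for $w\le i\le v$ and $m\ge0$ by $g_i(s,0)=c_i$, by $g_w(s,m)=c_w$, and for $i>w$ by

$$g_i(s,m+1)=\begin{cases}g_{i-1}(s,m)&\text{if }i\text{ carries},\\ g_{i-1}(s,m+2)&\text{if }i\text{ guesses}.\end{cases}\tag{7}$$

Unfolding (7) shows that for each $i$ and $m$ there is a $j$ with $w\le j\le i$ such that

$$g_i(\cdot,m+l)=g_j(\cdot,l)\quad\text{for all }l\ge0.\tag{8}$$

Put $p=(1-\gamma)/8$. We claim that each guesser $i$ in this range plays $g_i(s,1)$ with probability at least $1-p$, at every such state and every time.

Assume this for the guessers between $w$ and $i$. Whatever $i$ does, each $j$ with $w\le j<i$ then has next bit $c_j$ equal to $g_j(s,1)$ with probability at least $1-p$. By (8), for each $m$, the next state $s'$ satisfies $g_{i-1}(s',m)=g_{i-1}(s,m+1)$ with probability at least $1-p$. Apply this first with $m=1$ and then with $m=0$. Under any policy of $i$, the bit $c_{i-1}$ two steps later equals $g_{i-1}(s,2)=g_i(s,1)$ with probability at least $1-2p$.

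Agent $i$ cannot affect its current or next reward. From the subsequent rewards, it earns at least $\gamma^2(1-2p)$ by always playing the ideal forecast. If it plays the other action now, it earns at most $\gamma^2(2p(1-\gamma)+\gamma)$, however it continues. That action is therefore suboptimal by at least

$$\gamma^2(1-\gamma-4p)=\gamma^2(1-\gamma)/2.$$

Regret is at least this gap times the probability of choosing the action. Since $i$ is reliable, that probability is at most $p$, and the claim follows by induction.

Let $W_i$ be the number of reliable agents among $1,\dots,i$ minus the number of unreliable ones, with $W_0=0$. Since $W_n\ge n/2$, at least $n/2$ agents $v$ satisfy $W_v>W_i$ for all $i<v$. Such an agent is reliable. For any $w<v$, unfolding (7) gives

$$g_v(s,1)=g_i(s,1+W_v-W_i)\qquad(w\le i\le v),$$

because the second argument stays positive. Hence $g_v(s,1)=c_w$, and $v$ plays $c_w$ with probability greater than $1/2$. Flipping $c_w$ changes its mixed action, so $w\in\mathcal X_v$. ■

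Chains are segregable, so this problem has $\varepsilon$-equilibria of bounded width. The order of the quantifiers is therefore essential. Bounded domains suffice if in every situation most agents must be nearly optimal. Linear domains are needed if most agents must be nearly optimal in every situation.

### 6.2. Expanders

On expanders, fixed local spaces already rule out compact $\varepsilon$-equilibria. The proof interpolates between inputs, in the spirit of the stability arguments surveyed in [7].

**Proposition 5** *Let $G$ be symmetric and regular, and suppose that its neighbor-averaging matrix $A$ has second largest eigenvalue at most $1-\lambda$, where $0<\lambda\le1$. There is a reward-coupled MMDP on $G$, with $O(1/\lambda)$ states and actions per agent, in which every $(c\gamma\lambda^2)$-equilibrium has width greater than $n/1000$. Here $c>0$ is an absolute constant.*

**Proof:** Let $\beta=\lambda/400$ and $\eta=\beta/1200$, and let $\psi(z)$ be $2z$ clipped to $[-1/2,1/2]$. Consider the prediction game with labels $\pm1/2$, with $Y_v=[-1,1]$, and with targets

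$$f_v=(1-\beta)(Aa)_v+\beta\big(x_v+\psi((Aa)_v)\big).$$

Take a $(3\gamma\eta^2/4)$-equilibrium, and use the root-mean-square norm over agents. The target is $2$-Lipschitz in $(Aa)_v$, and $A$ does not increase norms. For every label vector $x$, Observation 3 therefore gives

$$\big\|y-(1-\beta)Ay-\beta(x+\psi(Ay))\big\|\le6\eta=\beta/200.\tag{9}$$

Let $\bar x$ and $\bar y$ be the averages over agents. From (9), $\|y-Ay\|\le3\beta$, so

$$\|Ay-\bar y\mathbf 1\|\le\|y-\bar y\mathbf 1\|\le3\beta/\lambda=3/400.$$

Averaging the coordinates in (9) now yields

$$|\bar x-h(\bar y)|\le\tfrac1{200}+\tfrac3{200}=\tfrac1{50},\qquad h(z)=z-\psi(z).\tag{10}$$

The function $h$ is $1$-Lipschitz. It rises to $h(-1/4)=1/4$, falls to $h(1/4)=-1/4$, and then rises again.

Suppose that the width is at most $n/1000$. Then at most $n/50$ agents belong to more than $n/20$ domains. Start with all labels equal to $-1/2$, and raise the labels of all other agents one at a time. Along this sequence, $\bar x$ increases from $-1/2$ to at least $0.48$, and each step changes $\bar y$ by at most $1/10$.

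By (10), $\bar y$ starts below $-1/4$ and ends above $1/4$. It therefore comes within $1/20$ of $-1/4$ at some step, and within $1/20$ of $1/4$ at a later one. By (10), $\bar x$ is positive at the first of these steps and negative at the second. This is a contradiction, since $\bar x$ increases. ■

## 7. Conclusions

For exact solutions with self-interested agents, policy size is governed by the ancestor sets of the dependency graph [4]. We have shown that, for average regret in discounted problems of bounded degree, it is governed by the ancestor sets that remain after a small fraction of the agents is deleted. Segregability is necessary and sufficient for domains that are bounded uniformly over all problems on a class of graphs. It holds for planar networks and layered hierarchies, and it fails for expanders and for some acyclic graphs. For reward-coupled agents, the segregator density determines the worst-case regret at every domain size, up to factors that depend on the degree and the discount.

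Three questions remain open. Our general lower bound lets the local spaces grow with the observation budget, and we do not know whether fixed spaces suffice on every non-segregable class. With transition dependencies, our stationary policies require a few agents that control a bit, and we do not know whether this assumption can be dropped. Finally, our general construction needs segregators of density exponentially small in $1/\varepsilon$, and the sharp counterpart of Theorem 2 for transition dependencies is unknown.
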